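# Augmented Lagrangian methods for convex optimization with cone constraints in arbitrary Banach spaces

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study doubly augmented Lagrangian methods for the convex problem $\min g(x)$ subject to $-G(x)\in K$, where $x$ ranges over a reflexive Banach space, $K$ is a closed convex cone in a Banach space $B$, and a KKT-pair exists. Iusem and Gárciga Otero proved that the weak accumulation points of the iterates are optimal when $B$ is uniformly convex and uniformly smooth and the primal regularizing function has similar properties. We extend their extragradient method to every Banach space $B$, reflexive or not, and show that no assumption on $B$ is needed. Under standard growth conditions, it suffices that either the regularizing function or the penalty function be weakly uniformly convex on bounded sets, and that either of them be uniformly Gâteaux differentiable on bounded sets. In finite dimension both conditions are necessary. When the penalty function is not strictly convex, the first one is necessary for our inexact method in any dimension.

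**Keywords:** Augmented Lagrangian, cone constraints, nonreflexive Banach spaces, relative errors.

**Mathematics Subject Classification:** 90C25, 90C48, 49M37, 46B20.

## 1 Introduction

The subject of this paper is the convex problem

$$\min g(x)\quad\text{s.t. } -G(x)\in K, \tag{1}$$

where $g:B_0\to\mathbb R\cup\{+\infty\}$, $G:B_0\to B$, $B_0$ is a real reflexive Banach space, $B$ is any real Banach space, and $K\subset B$ is a nonempty closed convex cone. For Euclidean spaces and $K=\mathbb R^m_+$, Rockafellar [19] introduced the doubly augmented Lagrangian method

$$x^{k+1}=\operatorname{argmin}_x\Big\{g(x)+\frac{\lambda_k}{2}\big\|(w^k+\lambda_k^{-1}G(x))_+\big\|^2+\frac{\lambda_k}{2}\|x-x^k\|^2\Big\}, \tag{2}$$

$$w^{k+1}=\big(w^k+\lambda_k^{-1}G(x^{k+1})\big)_+ . \tag{3}$$

It converges for every bounded sequence $\{\lambda_k\}\subset\mathbb R_{++}$ if a KKT-pair exists. Thus the penalty parameter $\lambda_k^{-1}$ need not tend to infinity.

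Augmented Lagrangians for cones in Hilbert spaces were studied in [23], Bregman versions of (2)–(3) in [6], and constraints with values in $\mathcal L^p$ in [3] and [10]. Iusem and Gárciga Otero [11] treated general cones in reflexive spaces. They penalize a power of the distance to $-K$, and replace the last term of (2) by the Bregman distance of a function $f$. Their two algorithms admit relative errors, which are corrected by a projection (Algorithm I) or by an extragradient step (Algorithm II).

The main result of [11], Theorem 6, asserts that the iterates are bounded and that their weak accumulation points are optimal. It has four uniformity hypotheses: $B$ is uniformly convex, $B$ is uniformly smooth, and $f$ has the two analogous properties on bounded sets. The whole sequence converges weakly if, in addition, $f'$ is weakly continuous and $B$ is a product of Hilbert spaces or of $\ell_p$ spaces, with the corresponding powers of the norms.

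The hypotheses on $B$ exclude the infinite dimensional spaces $C(\Omega)$ and $\mathcal L^\infty$. These are the spaces in which Slater's condition provides multipliers for pointwise constraints, since the positive cone of $\mathcal L^p[0,1]$ has empty interior for $p<\infty$.

The later work known to us also relies on the geometry of the space where the penalty is computed. The strongly convergent proximal method of [7] is set in a reflexive space. Kanzow, Steck and Wachsmuth [12] allow $B=C(\Omega)$ and nonconvex data, but they augment in $\mathcal L^2$, safeguard the multipliers and increase the penalty parameter. By their Theorem 6.3, if this parameter stays bounded then every limit point has a multiplier in $\mathcal L^2$. In finite dimension, the penalties in [18] are powers of smooth and strictly convex norms, and the recent analysis of relative errors by Laude [14] uses a Legendre function of both the primal and the dual variables.

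We improve Theorem 6 of [11] in two ways, always assuming that a KKT-pair exists and that $\{\lambda_k\}$ is bounded. First, we remove the hypotheses on $B$. We extend Algorithm II to an arbitrary Banach space $B$, a general convex penalty function $\psi$ on $B$, and nondifferentiable data. If $f$ is as in [11], all accumulation points are optimal. For instance, if $B_0$ is a Hilbert space, the sequence $\{x^k\}$ in (2)–(3) converges weakly to a solution for constraints in any Banach lattice. In the reflexive spaces in which [11] defines Algorithm I, we remove uniform convexity of $B$ for that method too, and also uniform smoothness if the multipliers are read before the projection step.

Second, we determine the role of the four hypotheses. Under growth conditions on $f$ and $\psi$, primal optimality of the accumulation points requires only that *one* of the two functions be weakly uniformly convex on bounded sets. Dual optimality requires only that *one* of them be uniformly Gâteaux differentiable on bounded sets. These conditions are necessary in finite dimension. If $\psi$ is not strictly convex, as happens with powers of the norms of $C[0,1]$, $\mathcal L^1[0,1]$ and $\mathcal L^\infty[0,1]$, the first one is necessary for our inexact method in any dimension.

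The analysis in [10] and [11] shows that the KKT residual tends to zero in norm, which uses uniformity in both variables. We use instead that the Lagrangian gap of an average of any $N$ consecutive iterates is $O(1/N)$. This kind of bound is familiar from ergodic analyses, e.g. [17] and [14]. We transfer it to the iterates by a Tauberian argument, an idea due to Lorentz [15] and applied to nonexpansive mappings by Bruck [2]. The point is that for a Lagrangian the transfer can be made in each variable separately.

## 2 Preliminary results

Let $E$ be a real Banach space and $\varphi:E\to\mathbb R$ a convex function which is bounded, and hence Lipschitz continuous, on bounded sets. Denote its conjugate by $\varphi^*$ and put

$$\Gamma_\varphi(u,u^*)=\varphi(u)+\varphi^*(u^*)-\langle u^*,u\rangle,\qquad \mu_\varphi(u,v)=\varphi(u)+\varphi(v)-2\varphi\Big(\frac{u+v}{2}\Big).$$

Both quantities are nonnegative, and $\Gamma_\varphi(u,u^*)=0$ if and only if $u^*\in\partial\varphi(u)$. They are related by

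$$\Gamma_\varphi(u,u^*)+\Gamma_\varphi(v,u^*)=\mu_\varphi(u,v)+2\Gamma_\varphi\Big(\frac{u+v}{2},u^*\Big). \tag{4}$$

If $\varphi$ is Gâteaux differentiable, its *Bregman distance* is $D_\varphi(u,v)=\Gamma_\varphi(u,\varphi'(v))$, and

$$D_\varphi(u,v)=D_\varphi(u,m)+D_\varphi(m,v)+\langle\varphi'(m)-\varphi'(v),u-m\rangle. \tag{5}$$

Put $\nu_\varphi(v,t)=\inf\{D_\varphi(u,v):\|u-v\|=t\}$. By convexity of $D_\varphi(\cdot,v)$,

$$D_\varphi(u,v)\ge\|u-v\|\,\nu_\varphi(v,1)\quad\text{if }\|u-v\|\ge1. \tag{6}$$

We call $\varphi$ *supercoercive* if $\varphi(u)/\|u\|\to\infty$ as $\|u\|\to\infty$. In that case $\varphi^*$ is also bounded on bounded sets.

The next two properties, *weak uniform convexity* and *uniform Gâteaux differentiability* on bounded sets, are the analogues of classical properties of norms (see [5]).

(WUC) If $\{u^k\}$ and $\{v^k\}$ are bounded and $\mu_\varphi(u^k,v^k)\to0$, then $u^k-v^k\rightharpoonup0$.

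(UG) For each $d\in E$, $\mu_\varphi(u+td,u-td)/t\to0$ as $t\downarrow0$, uniformly for $u$ in bounded sets.

We write (UC) for (WUC) with convergence in norm. In finite dimension, by compactness, (WUC) is strict convexity and (UG) is differentiability.

In [11] the function $f:B_0\to\mathbb R$ is strictly convex and Fréchet differentiable, and we include these two properties whenever we assume H1–H4 below.

H1: $D_f(x,\cdot)$ has bounded level sets for each $x$.

H2: $\inf_{x\in C}\nu_f(x,t)>0$ for each bounded set $C$ and each $t>0$.

H3: On bounded sets, $f'$ is uniformly continuous.

H4: $f'(B_0)=B_0^*$.

The fifth assumption of [11] will be used in its sequential form, for convex functions on any reflexive space.

H5: The function is Gâteaux differentiable, and its derivative is sequentially weak-to-weak continuous.

**Proposition 1.** *Let $\varphi:E\to\mathbb R$ be convex and bounded on bounded sets.*

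*i) Suppose that $\{\Gamma_\varphi(u^k,u_k^*)\}$ is bounded. If $\{u^k\}$ is bounded, so is $\{u_k^*\}$. The converse holds if $\varphi$ is supercoercive.*

*ii) Suppose that $\{u^k\}$ and $\{v^k\}$ are bounded, $\Gamma_\varphi(u^k,u_k^*)\to0$ and $\Gamma_\varphi(v^k,u_k^*)\to0$. Then $u^k-v^k\to0$ weakly under (WUC), and in norm under (UC).*

*iii) Suppose that $\{u^k\}$ is bounded, $\Gamma_\varphi(u^k,u_k^*)\to0$ and $\Gamma_\varphi(u^k,v_k^*)\to0$. Under (UG), $u_k^*-v_k^*\to0$ in the weak$^*$ topology.*

*iv) If $E$ is reflexive, H5 implies (UG). Together with strict convexity, it also implies (WUC).*

**Proof.** The Fenchel inequality gives

$$\langle u^*,d\rangle\le\varphi(u+d)-\varphi(u)+\Gamma_\varphi(u,u^*),\qquad \langle d^*,u\rangle\le\varphi^*(u^*+d^*)-\varphi^*(u^*)+\Gamma_\varphi(u,u^*). \tag{7}$$

Taking suprema over the unit balls proves (i). Item (ii) follows from (4). For (iii), the first inequality in (7) yields

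$$t\langle u_k^*-v_k^*,d\rangle\le\mu_\varphi(u^k+td,u^k-td)+\Gamma_\varphi(u^k,u_k^*)+\Gamma_\varphi(u^k,v_k^*).$$

Divide by $t>0$, let $k\to\infty$ and then $t\downarrow0$, and do the same with $-d$.

For (iv), note that

$$\mu_\varphi(u+td,u-td)/t\le\langle\varphi'(u+td)-\varphi'(u-td),d\rangle. \tag{8}$$

By H5, the right hand side tends to zero along any weakly convergent $\{u^k\}$ and any $t_k\downarrow0$. Reflexivity then gives (UG).

If (WUC) fails, there are sequences with $\mu_\varphi(u^k,v^k)\to0$, $m^k:=(u^k+v^k)/2\rightharpoonup m$ and $u^k\rightharpoonup m+2d$, where $d\ne0$. By (4) and (5),

$$\mu_\varphi(u^k,v^k)\ge D_\varphi(u^k,m^k)\ge\langle\varphi'(u^k-d)-\varphi'(m^k),d\rangle\to\langle\varphi'(m+d)-\varphi'(m),d\rangle.$$

For strictly convex $\varphi$ the limit is positive, a contradiction. □

By a *penalty function* we mean a supercoercive convex function $\psi:B\to\mathbb R$ which is bounded on bounded sets. The main example is $\psi=\frac1s\|\cdot\|^s$, with $s>1$ and any norm.

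By a *regularizing function* we mean a convex function $f:B_0\to\mathbb R$, bounded on bounded sets, such that $f^*$ is finite everywhere (hence continuous) and the set

$$\{x'\in B_0:\ \Gamma_f(x,\xi)\le\alpha\text{ and }\Gamma_f(x',\xi)\le\alpha\text{ for some }\xi\in B_0^*\} \tag{9}$$

is bounded for all $x\in B_0$ and $\alpha>0$. By Proposition 1(i), supercoercivity implies the last two requirements. The definition also covers the functions used in [11].

**Proposition 2.** *If $f$ satisfies H1–H4, then it is a regularizing function and satisfies (UC) and (UG). Moreover, if $D_f(u^k,v^k)\to0$ and one of the two sequences is bounded, then $\|u^k-v^k\|\to0$.*

**Proof.** By H3, $f'$ and $f$ are bounded on bounded sets, and (8) gives (UG). By H4, every $\xi$ equals some $f'(x'')$, so $f^*$ is finite and $\Gamma_f(\cdot,\xi)=D_f(\cdot,x'')$. In (9), H1 bounds $x''$, and then H2 and (6) bound $x'$.

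For $m$ in the segment $[u,v]$, (5) gives $D_f(u,v)\ge D_f(u,m)+D_f(m,v)$. If $\|u^k-v^k\|\ge t>0$ along a subsequence, take $m$ at distance $t$ from the endpoint which stays bounded. Then H2 keeps $D_f(u^k,v^k)$ away from zero. This proves the last statement. Property (UC) follows, because $\mu_f(u,v)\ge D_f(u,(u+v)/2)$. □

## 3 Convex optimization with cone constraints in an arbitrary Banach space

From now on $B_0$ is reflexive, $B$ is any real Banach space, $f$ is a regularizing function and $\psi$ is a penalty function. Finitely many cone constraints are included by taking products. Let $K^*=\{y\in B^*:\langle y,u\rangle\ge0\text{ for all }u\in K\}$. Our assumptions on the data are:

(A1) $g$ is proper, convex and lower semicontinuous.

(A2) $\langle y,G(\cdot)\rangle$ is convex and lower semicontinuous for every $y\in K^*$.

In particular, (A2) holds when $G$ is continuous and $K$-convex. The Lagrangian is $L(x,y)=g(x)+\langle y,G(x)\rangle$. We denote problem (1) by $(P)$. Its dual $(D)$ consists of maximizing $\inf_xL(x,y)$ over $y\in K^*$.

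### 3.1 Some facts on duality

A *KKT-pair* is a saddle point of $L$ on $\operatorname{dom}g\times K^*$. For differentiable data this agrees with the definition in [11].

**Proposition 3.** *Suppose that a KKT-pair exists, and let $\theta$ be the value of $L$ there. Then*

*i) $x$ solves $(P)$ if and only if $L(x,y)\le\theta$ for all $y\in K^*$,*

*ii) $y\in K^*$ solves $(D)$ if and only if $L(x,y)\ge\theta$ for all $x\in\operatorname{dom}g$,*

*iii) if $x$ solves $(P)$ and $y$ solves $(D)$, then $(x,y)$ is a KKT-pair, $g(x)=\theta$ and $\langle y,G(x)\rangle=0$.*

**Proof.** By separation, $\sup_{y\in K^*}L(x,y)$ equals $g(x)$ if $-G(x)\in K$, and $+\infty$ otherwise. The saddle point makes both optimal values equal to $\theta$, which gives (i) and (ii). In (iii), these two items yield the saddle inequalities and $L(x,y)=\theta=g(x)$. □

### 3.2 The augmented Lagrange functional

Put $\psi_K(w)=\inf_{u\in K}\psi(w+u)$, and define

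$$\bar L(x,w,\rho)=g(x)+\rho\,\psi_K\big(w+\rho^{-1}G(x)\big)\qquad(w\in B,\ \rho>0).$$

For $\psi=\frac1s\|\cdot\|^s$ we have $\psi_K=\frac1s d(\cdot,-K)^s$. Then $\bar L$ is the functional of [11], where $w$ is the image of the multiplier $y$ under a duality mapping. In a general space neither of $w$ and $y$ determines the other, and it is $w$ that we carry from one iteration to the next.

The function $\psi_K$ is convex and lies between $\inf\psi$ and $\psi$, so it is continuous. Its conjugate equals $\psi^*$ on $K^*$ and $+\infty$ elsewhere. Hence

$$\psi_K(w)=\sup_{y\in K^*}\{\langle y,w\rangle-\psi^*(y)\}. \tag{10}$$

### 3.3 Inexact doubly augmented Lagrangian methods

Take $\sigma\in[0,1)$, a sequence $\{\lambda_k\}\subset(0,\bar\lambda]$ and a summable sequence $\{\varepsilon_k\}\subset\mathbb R_+$. Given $(\xi^k,w^k)\in B_0^*\times B$, we write

$$V_k(x,y)=\Gamma_f(x,\xi^k)+\Gamma_\psi(w^k,y).$$

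The symbol $\partial_\eta$ denotes the $\eta$-subdifferential. We keep the names Algorithm I and Algorithm II for the methods of [11].

**Algorithm III.**

1. Choose $(\xi^0,w^0)\in B_0^*\times B$.

2. Given $(\xi^k,w^k)$, find $\tilde z^k=(\tilde x^k,\tilde y^k)\in\operatorname{dom}g\times K^*$, $u^k\in K$, $\eta_k\ge0$ and $p^k\in\partial_{\eta_k}L(\cdot,\tilde y^k)(\tilde x^k)$ such that the next iterate

$$\xi^{k+1}=\xi^k-\lambda_k^{-1}p^k,\qquad w^{k+1}=w^k+\lambda_k^{-1}\big(G(\tilde x^k)+u^k\big) \tag{11}$$

satisfies

$$V_{k+1}(\tilde z^k)+\lambda_k^{-1}\big(\eta_k+\langle\tilde y^k,u^k\rangle\big)\le\sigma V_k(\tilde z^k)+\varepsilon_k. \tag{12}$$

Criterion (12) is of the type introduced by Solodov and Svaiter [20], [21]. The use of subgradients of a nonsmooth regularizing function goes back to Kiwiel [13]. We include $\varepsilon_k$ because nearest points in $-K$ need not exist when $B$ is not reflexive.

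The next result shows that step 2 can be performed by minimizing the doubly augmented Lagrangian.

**Proposition 4.** *The function $\bar L(\cdot,w^k,\lambda_k)+\lambda_k\Gamma_f(\cdot,\xi^k)$ has a minimizer. If $\varepsilon_k>0$, any minimizer can be taken as $\tilde x^k$ in step 2, with $\eta_k=0$ and $\xi^{k+1}\in\partial f(\tilde x^k)$. The same holds for $\varepsilon_k=0$ if the infimum defining $\psi_K$ is always attained.*

**Proof.** Put $c=\lambda_k^{-1}$ and

$$\Theta(x,b)=c\,g(x)+\psi_K(w^k+cG(x)+b)+\Gamma_f(x,\xi^k).$$

By (10), (A1) and (A2), $\Theta$ is proper, convex and lower semicontinuous. Since $g$ has a continuous affine minorant, $\Theta(x,b)\ge\Gamma_f(x,\xi)-C$ for some $\xi$ and $C$. The function $\Gamma_f(\cdot,\xi)$ has bounded level sets, by (7) and the continuity of $f^*$. Hence $\Theta(\cdot,0)$ has a minimizer $\tilde x^k$.

The convex function $b\mapsto\inf_x\Theta(x,b)$ lies between $-C$ and $\Theta(\tilde x^k,\cdot)$. It is therefore continuous, and has a subgradient $\tilde y^k$ at $0$:

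$$\Theta(x,b)\ge\Theta(\tilde x^k,0)+\langle\tilde y^k,b\rangle\quad\text{for all }x,b.$$

Let $M=w^k+cG(\tilde x^k)$. The choice $x=\tilde x^k$ gives $\tilde y^k\in\partial\psi_K(M)$. Thus $\tilde y^k\in K^*$ and $\psi_K(M)=\langle\tilde y^k,M\rangle-\psi^*(\tilde y^k)$.

The choice $b=c(G(\tilde x^k)-G(x))$ shows that $\tilde x^k$ minimizes $cL(\cdot,\tilde y^k)+\Gamma_f(\cdot,\xi^k)$. As $f$ is continuous, the sum rule provides $p^k\in\partial L(\cdot,\tilde y^k)(\tilde x^k)$ with $\xi^k-cp^k\in\partial f(\tilde x^k)$.

For any $u^k\in K$, the left hand side of (12) now equals $\psi(M+cu^k)-\psi_K(M)$. The infimum of this expression over $K$ is zero. □

The infimum defining $\psi_K$ is attained when $B$ is reflexive. It is also attained when $K$ is the positive cone of a Banach lattice and $\psi$ is a power of the norm, in which case one can take $w^{k+1}=M_+$.

We now recall the algorithms of [11]. They are defined in the following setting (see Proposition 6 of [11]).

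(S) $g$ and $G$ are Fréchet differentiable, $B=\Pi_{j=1}^mB_j$, $K=\Pi_{j=1}^mK_j$ and $\psi(w)=\sum_j\frac1{s_j}\|w_j\|^{s_j}$ with $s_j>1$. The spaces $B_j$ and $B_j^*$ are reflexive and strictly convex. They have property (H): weak convergence of a sequence, together with convergence of the norms to the norm of the limit, implies strong convergence.

Assume (S) and H1–H4, and put $F(x,y)=f(x)+\psi^*(y)$. Both algorithms generate points $z^k=(x^k,y^k)$. Set $(\xi^k,w^k)=F'(z^k)$, so that $V_k=D_F(\cdot,z^k)$. With $P_{-K}$ the componentwise metric projection, a trial point $\tilde x^k$ determines

$$u^k=-\lambda_kP_{-K}\big(w^k+\lambda_k^{-1}G(\tilde x^k)\big),\qquad \tilde w^k=w^k+\lambda_k^{-1}\big(G(\tilde x^k)+u^k\big),$$

as well as $\tilde y^k=\psi'(\tilde w^k)$, $\tilde z^k=(\tilde x^k,\tilde y^k)$ and $p^k=L'_x(\tilde z^k)$. By Lemma 1 of [11], $\tilde y^k\in K^*$ and $\langle\tilde y^k,u^k\rangle=0$.

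*Algorithm II* is Algorithm III with these choices and $\eta_k=\varepsilon_k=0$. In particular $y^{k+1}=\tilde y^k$.

*Algorithm I* allows $\sigma\in[0,1]$. It accepts $\tilde x^k$ if the vector $e^k=p^k+\lambda_k(f'(\tilde x^k)-\xi^k)$ satisfies

$$\|e^k\|\le\sigma\lambda_k\begin{cases}D_F(\tilde z^k,z^k)&\text{if }\|\tilde z^k-z^k\|<1,\\ \nu_F(z^k,1)&\text{otherwise.}\end{cases} \tag{13}$$

It then puts $v^k=(p^k,-G(\tilde x^k)-u^k)$, and takes as $z^{k+1}$ the minimizer of $D_F(\cdot,z^k)$ on the hyperplane $\{z:\langle v^k,z-\tilde z^k\rangle=0\}$.

Both methods stop if $\tilde z^k=z^k$, and Algorithm I also stops if $v^k=0$. In these cases $\tilde z^k$ is optimal (Theorem 4 of [11]), so we consider only infinite sequences.

## 4 Convergence analysis of Algorithms I, II and III

We begin with the estimates which hold for all $f$ and $\psi$.

**Lemma 1.** *Let $z^*=(x^*,y^*)$ be any KKT-pair, and consider sequences generated by Algorithm III. For all $z=(x,y)\in\operatorname{dom}g\times K^*$,*

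$$\lambda_k^{-1}\big[L(\tilde x^k,y)-L(x,\tilde y^k)\big]+(1-\sigma)V_k(\tilde z^k)\le V_k(z)-V_{k+1}(z)+\varepsilon_k. \tag{14}$$

*Moreover,*

*a) $\{V_k(z^*)\}$ converges,*

*b) $V_k(\tilde z^k)\to0$, $V_{k+1}(\tilde z^k)\to0$ and $L(\tilde x^k,y^*)\to\theta$,*

*c) $\{\xi^k\}$, $\{w^k\}$, $\{\tilde x^k\}$ and $\{\tilde y^k\}$ are bounded.*

**Proof.** The function $V_k-V_{k+1}$ is affine. By (11),

$$V_k(z)-V_{k+1}(z)=V_k(\tilde z^k)-V_{k+1}(\tilde z^k)+\lambda_k^{-1}\big[\langle p^k,\tilde x^k-x\rangle+\langle y-\tilde y^k,G(\tilde x^k)+u^k\rangle\big].$$

The choice of $p^k$ and the inequality $\langle y,u^k\rangle\ge0$ give

$$\langle p^k,\tilde x^k-x\rangle+\langle y-\tilde y^k,G(\tilde x^k)+u^k\rangle\ge L(\tilde x^k,y)-L(x,\tilde y^k)-\eta_k-\langle\tilde y^k,u^k\rangle. \tag{15}$$

Now (14) follows from (12).

Take $z=z^*$. Since $L(x^*,\tilde y^k)\le\theta\le L(\tilde x^k,y^*)$, we get $V_{k+1}(z^*)\le V_k(z^*)+\varepsilon_k$, which proves (a). The right hand side of (14) then tends to zero. Together with $\lambda_k\le\bar\lambda$ and (12), this proves (b).

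By (a) and Proposition 1(i), $\{\xi^k\}$ and $\{w^k\}$ are bounded. By (b) and the same proposition, so is $\{\tilde y^k\}$. Finally, $\{\tilde x^k\}$ lies in a set of the form (9) with $x=x^*$. □

We can now prove our main result. Weak$^*$ accumulation points are understood in the topological sense, so a bounded sequence in $B^*$ always has some.

**Theorem 1.** *Let $B_0$ be reflexive and $B$ any Banach space. Let $f$ be a regularizing function and $\psi$ a penalty function. Assume (A1), (A2) and the existence of a KKT-pair. Then the sequence $\{(\tilde x^k,\tilde y^k)\}$ generated by Algorithm III is bounded, and the following statements hold.*

*i) If $f$ or $\psi$ satisfies (WUC), then every weak accumulation point of $\{\tilde x^k\}$ solves $(P)$, and $g(\tilde x^k)$ converges to the optimal value.*

*ii) If $f$ or $\psi$ satisfies (UG), then every weak$^*$ accumulation point of $\{\tilde y^k\}$ solves $(D)$.*

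*iii) If $f$ is strictly convex and satisfies H5, then the conclusions of (i) and (ii) hold, and the whole sequence $\{\tilde x^k\}$ converges weakly.*

*iv) If $B$ is reflexive and $\psi$ satisfies H5, then $\{\tilde y^k\}$ converges weakly to a solution of $(D)$.*

*v) If $f$ satisfies (UC) and $G$ is uniformly continuous on bounded sets, then $d(G(\tilde x^k),-K)\to0$.*

*In particular, if $f$ satisfies H1–H4, the conclusions of (i) and (ii) hold for every $B$ and every $\psi$.*

**Proof.** Fix a KKT-pair $z^*=(x^*,y^*)$, and take $x\in\operatorname{dom}g$ and $y\in K^*$. From (14),

$$\lambda_k^{-1}[L(\tilde x^k,y)-\theta]\le V_k(x^*,y)-V_{k+1}(x^*,y)+\varepsilon_k, \tag{16}$$

$$\lambda_k^{-1}[\theta-L(x,\tilde y^k)]\le V_k(x,y^*)-V_{k+1}(x,y^*)+\varepsilon_k. \tag{17}$$

From the definition of $V_k$,

$$V_k(x^*,y)=V_k(z^*)+\psi^*(y)-\psi^*(y^*)-\langle y-y^*,w^k\rangle, \tag{18}$$

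$$V_k(x,y^*)=V_k(z^*)+f(x)-f(x^*)-\langle\xi^k,x-x^*\rangle. \tag{19}$$

By Lemma 1, the sequences in (18) and (19) are bounded.

Fix $N\ge1$. Let $(\hat x^k,\hat y^k)$ be the average of $\tilde z^k,\dots,\tilde z^{k+N-1}$ with weights proportional to $\lambda_k^{-1},\dots,\lambda_{k+N-1}^{-1}$. These $N$ numbers add up to at least $N/\bar\lambda$. Summing (16) and (17) over the same indices and using convexity, we obtain

$$L(\hat x^k,y)\le\theta+C/N,\qquad L(x,\hat y^k)\ge\theta-C/N, \tag{20}$$

where $C$ depends on $x$ and $y$ but not on $k$ or $N$.

i) Let $\bar x$ be a weak accumulation point of $\{\tilde x^k\}$. Suppose first that $f$ satisfies (WUC). By Lemma 1(b), both $\Gamma_f(\tilde x^k,\xi^{k+1})$ and $\Gamma_f(\tilde x^{k+1},\xi^{k+1})$ tend to zero. Proposition 1(ii) gives $\tilde x^{k+1}-\tilde x^k\rightharpoonup0$. Hence, for fixed $N$, we have $\hat x^k-\tilde x^k\rightharpoonup0$, and $\bar x$ is also a weak accumulation point of $\{\hat x^k\}$. By (20) and weak lower semicontinuity, $L(\bar x,y)\le\theta+C/N$. Letting $N\to\infty$, we get $L(\bar x,y)\le\theta$.

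Suppose instead that $\psi$ satisfies (WUC). Both $\Gamma_\psi(w^k,\tilde y^k)$ and $\Gamma_\psi(w^{k+1},\tilde y^k)$ tend to zero, so $w^{k+1}-w^k\rightharpoonup0$. By (18) and Lemma 1(a), the right hand side of (16) tends to zero. Thus $\limsup_kL(\tilde x^k,y)\le\theta$, and again $L(\bar x,y)\le\theta$.

In both cases $y\in K^*$ was arbitrary, so $\bar x$ solves $(P)$ by Proposition 3(i).

Every subsequence of $\{\tilde x^k\}$ now has a further subsequence converging weakly to a solution. Proposition 3(iii) and lower semicontinuity give $\liminf_kg(\tilde x^k)\ge\theta$ and $\liminf_k\langle y^*,G(\tilde x^k)\rangle\ge0$. The sum of these two sequences tends to $\theta$ by Lemma 1(b). Hence $g(\tilde x^k)\to\theta$.

ii) Let $\bar y$ be a weak$^*$ accumulation point of $\{\tilde y^k\}$. It belongs to $K^*$. Suppose that $\psi$ satisfies (UG). Proposition 1(iii), applied to $\Gamma_\psi(w^{k+1},\tilde y^k)$ and $\Gamma_\psi(w^{k+1},\tilde y^{k+1})$, shows that $\tilde y^{k+1}-\tilde y^k\to0$ in the weak$^*$ topology. So $\bar y$ is a weak$^*$ accumulation point of $\{\hat y^k\}$ for every $N$, and (20) gives $L(x,\bar y)\ge\theta$.

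Suppose instead that $f$ satisfies (UG). The same proposition, applied to $\Gamma_f(\tilde x^k,\xi^k)$ and $\Gamma_f(\tilde x^k,\xi^{k+1})$, gives $\xi^{k+1}-\xi^k\rightharpoonup0$. By (19), the right hand side of (17) tends to zero, and again $L(x,\bar y)\ge\theta$. In both cases Proposition 3(ii) applies.

iii) By Proposition 1(iv), $f$ satisfies (WUC) and (UG), so (i) and (ii) apply. Proposition 1(iii) gives $\xi^k-f'(\tilde x^k)\rightharpoonup0$. We finish with the usual uniqueness argument, as in [10].

Let $x'$ and $x''$ be weak limits of subsequences of $\{\tilde x^k\}$. Both $(x',y^*)$ and $(x'',y^*)$ are KKT-pairs, so $\langle\xi^k,x'-x''\rangle$ converges, by (19) and Lemma 1(a). By H5, its limit equals both $\langle f'(x'),x'-x''\rangle$ and $\langle f'(x''),x'-x''\rangle$. Strict convexity forces $x'=x''$.

iv) Here $\psi$ satisfies (UG), so (ii) applies and $\tilde y^k-\psi'(w^k)\rightharpoonup0$. Any two weak subsequential limits of $\{\tilde y^k\}$ thus have the form $y'=\psi'(w')$ and $y''=\psi'(w'')$, where $w'$ and $w''$ are weak subsequential limits of $\{w^k\}$. By (18) and Lemma 1(a), $\langle y'-y'',w^k\rangle$ converges. Therefore

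$$0=\langle y'-y'',w'-w''\rangle=\Gamma_\psi(w',y'')+\Gamma_\psi(w'',y'),$$

and $y''\in\partial\psi(w')=\{y'\}$.

v) Now $\|\tilde x^{k+1}-\tilde x^k\|\to0$, so $\|G(\tilde x^{k+i})-G(\tilde x^k)\|\to0$ for each fixed $i$. By (11),

$$\sum_{i=k}^{k+N-1}\lambda_i^{-1}\big(G(\tilde x^i)+u^i\big)=w^{k+N}-w^k.$$

Dividing by the sum of the weights gives $\limsup_kd(G(\tilde x^k),-K)\le2\bar\lambda\sup_k\|w^k\|/N$ for every $N$.

The final assertion follows from Proposition 2. □

**Corollary 1.** *Let $B_0$ be a Hilbert space and $K$ the positive cone of a Banach lattice $B$. Assume (A1), (A2), $0<\lambda_k\le\bar\lambda$ and the existence of a KKT-pair. Then the sequence $\{x^k\}$ given by (2)–(3) converges weakly to a solution of $(P)$, and $g(x^k)$ converges to the optimal value.*

**Proof.** Take $f$ and $\psi$ equal to one half of the squared norms. By Proposition 4 and the comment after it, (2)–(3) is an instance of Algorithm III with $\xi^k=x^k$ and $\tilde x^k=x^{k+1}$. Apply Theorem 1(iii). □

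For $B=C(\Omega)$ with $\Omega$ compact, a KKT-pair exists if $(P)$ has a solution and $G(\hat x)<0$ on $\Omega$ for some $\hat x\in\operatorname{dom}g$ (Theorem 1 in section 8.3 of [16]). The $\tilde y^k$ are then measures, bounded in total variation, and all their weak$^*$ accumulation points are Lagrange multipliers.

We turn to the original algorithms. Algorithm I needs its own argument, because we have no lower bound for the length of its projection step.

**Theorem 2.** *Assume (A1), (A2), (S), H1–H4, $\lambda_k\le\bar\lambda$ and the existence of a KKT-pair. For both Algorithm I and Algorithm II:*

*i) $\{z^k\}$ and $\{\tilde z^k\}$ are bounded, $\|x^k-\tilde x^k\|\to0$, and every weak accumulation point of $\{(x^k,\tilde y^k)\}$ is a KKT-pair.*

*ii) Every weak accumulation point of $\{z^k\}$ is a KKT-pair, provided, in the case of Algorithm I, that $\psi$ satisfies (UG).*

*iii) If $f$ satisfies H5, then $\{x^k\}$ converges weakly to a solution of $(P)$. If $\psi$ satisfies H5, then $\{y^k\}$ converges weakly to a solution of $(D)$.*

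**Proof.** For Algorithm II we have $y^{k+1}=\tilde y^k$ and $D_f(\tilde x^k,x^k)\to0$. Everything then follows from Theorem 1 and Proposition 2. Consider Algorithm I.

*Step 1: boundedness.* Put $\alpha_k=\|e^k\|/\lambda_k$. By (13), (6) and the definitions,

$$\alpha_k\max\{1,\|\tilde z^k-z^k\|\}\le D_F(\tilde z^k,z^k),\qquad v^k=\lambda_k[F'(z^k)-F'(\tilde z^k)]+(e^k,0). \tag{21}$$

Hence $\langle v^k,z^k-\tilde z^k\rangle\ge\lambda_kD_F(z^k,\tilde z^k)>0$. The optimality condition for the projection therefore reads $F'(z^{k+1})=F'(z^k)-t_kv^k$ with $t_k>0$, that is,

$$\xi^{k+1}=\xi^k-t_kp^k,\qquad w^{k+1}=w^k+t_k\big(G(\tilde x^k)+u^k\big). \tag{22}$$

For every KKT-pair $z^*$, (5) and (15) give

$$V_k(z^*)-V_{k+1}(z^*)=D_F(z^{k+1},z^k)+t_k\langle v^k,\tilde z^k-z^*\rangle\ge D_F(z^{k+1},z^k).$$

Thus $\{V_k(z^*)\}$ converges and $D_F(z^{k+1},z^k)\to0$. By H1 and Proposition 1(i), $\{z^k\}$ and $\{F'(z^k)\}$ are bounded. Consequently $\{\alpha_k\}$ is bounded by (13), and $\|x^{k+1}-x^k\|\to0$ by Proposition 2.

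*Step 2: the trial points.* Since $\langle v^k,z^{k+1}-\tilde z^k\rangle=0$, (5) and (21) imply

$$D_F(z^{k+1},\tilde z^k)+D_F(\tilde z^k,z^k)\le D_F(z^{k+1},z^k)+\alpha_k\|x^{k+1}-\tilde x^k\|. \tag{23}$$

The last term is at most $\alpha_k\|x^{k+1}-x^k\|+D_F(\tilde z^k,z^k)$. So $D_F(z^{k+1},\tilde z^k)\to0$, and Proposition 2 yields $\|x^{k+1}-\tilde x^k\|\to0$. Returning to (23), we get $V_k(\tilde z^k)=D_F(\tilde z^k,z^k)\to0$.

It follows that $\alpha_k\to0$ and $\|x^k-\tilde x^k\|\to0$, and then $\|p^k\|\to0$ by H3. By Proposition 1(i), $\{\tilde y^k\}$ and $\{\tilde w^k\}$ are bounded.

With $r_j=s_j/(s_j-1)$ we have

$$\sum_j\Big(\frac{\|w_j^k\|^{s_j}}{s_j}+\frac{\|\tilde y_j^k\|^{r_j}}{r_j}-\|w_j^k\|\,\|\tilde y_j^k\|\Big)\le\Gamma_\psi(w^k,\tilde y^k)\to0.$$

Since $\|\tilde y_j^k\|=\|\tilde w_j^k\|^{s_j-1}$, boundedness and the equality case of Young's inequality give $\|\tilde w_j^k\|-\|w_j^k\|\to0$ for each $j$. Therefore

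$$\langle\tilde y^k,G(\tilde x^k)\rangle=\lambda_k\langle\tilde y^k,\tilde w^k-w^k\rangle=\lambda_k\big[\psi(\tilde w^k)-\psi(w^k)+\Gamma_\psi(w^k,\tilde y^k)\big]\to0.$$

As $p^k\to0$, the gradient inequality gives, for each $x\in B_0$,

$$L(x,\tilde y^k)\ge g(\tilde x^k)-o(1). \tag{24}$$

*Step 3: feasibility.* Let $\bar x$ be a weak accumulation point of $\{\tilde x^k\}$, and let $y\in K^*$. We claim that $\langle y,G(\bar x)\rangle\le0$.

Suppose that $\sum_kt_k=\infty$. Fix $T>0$, and let $n(k)$ be the first index with $\sum_{i=k}^{n(k)}t_i\ge T$. For $k\le i\le n(k)$, (22) gives $\|\xi^i-\xi^k\|\le T\sup_{l\ge k}\|p^l\|$. Hence $D_f(x^i,x^k)\le\langle\xi^i-\xi^k,x^i-x^k\rangle$ tends to zero as $k\to\infty$, uniformly in such $i$.

Let $\hat x^k$ be the average of $\tilde x^k,\dots,\tilde x^{n(k)}$ with weights proportional to $t_i$. By Proposition 2 and Step 2, $\|\hat x^k-\tilde x^k\|\to0$. By (22) and convexity,

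$$\langle y,G(\hat x^k)\rangle\le2\|y\|\sup_l\|w^l\|/T.$$

Lower semicontinuity proves the claim, since $T$ is arbitrary.

Suppose now that $\sum_kt_k<\infty$. The vectors $G(\tilde x^k)+u^k=\lambda_k(\tilde w^k-w^k)$ are bounded, so by (22) $w^k$ converges strongly to some $\bar w$. Then $\Gamma_\psi(\bar w,\tilde y^k)\to0$, and lower semicontinuity gives $\tilde y^k\rightharpoonup\bar y:=\psi'(\bar w)$. Also $\|\tilde y_j^k\|\to\|\bar w_j\|^{s_j-1}=\|\bar y_j\|$, so the convergence is strong by (H).

From $\Gamma_\psi(\tilde w^k,\tilde y^k)=0$ we now get $\Gamma_\psi(\tilde w^k,\bar y)\to0$. Since $\psi$ is strictly convex and $B$ is reflexive, $\tilde w^k\rightharpoonup\bar w$. Thus $\langle y,G(\tilde x^k)\rangle\le\lambda_k\langle y,\tilde w^k-w^k\rangle\to0$, and the claim follows again.

*Step 4: conclusion.* Taking a solution of $(P)$ as $x$ in (24) gives $\limsup_kg(\tilde x^k)\le\theta$. By Step 3, the weak accumulation points of $\{\tilde x^k\}$ therefore solve $(P)$, and $g(\tilde x^k)\to\theta$. Then (24) shows that the weak accumulation points of $\{\tilde y^k\}$ solve $(D)$. This proves (i).

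Since $\Gamma_\psi(w^k,y^k)=0$, property (UG) for $\psi$ implies $y^k-\tilde y^k\rightharpoonup0$, which proves (ii).

The uniqueness arguments in Theorem 1(iii)–(iv) use only boundedness, optimality of the accumulation points, convergence of $\{V_k(z^*)\}$ and $V_k(\tilde z^k)\to0$. All of these hold here, and (iii) follows. □

Let us compare these results with Theorem 6 of [11]. Uniformly convex and uniformly smooth spaces $B_j$ have the properties required in (S), and $\psi$ then satisfies (UG). In the two cases listed in item (ii) of that theorem, $\psi$ satisfies H5. Hence Theorem 2 contains it. The extension is strict even up to renorming. Every reflexive space has an equivalent norm as in (S) (see [22] and section 2 of [11]), while some have no equivalent uniformly convex norm [4].

Theorem 1 requires neither reflexivity nor renorming of $B$. Unlike the method of [12], it keeps the penalty parameter fixed, if so desired, when the only multipliers are singular measures. The price is that the subproblems may be nonsmooth when the norm of $B$ is. In finite dimension, Theorem 1 allows penalties such as the squared maximum norm, which are outside the Legendre framework of [14]. It does not cover the regularizing functions with restricted domain allowed there. We do not claim convergence of the whole dual sequence for general $B$.

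### 4.1 Some results on the necessity of the assumptions

Call the pair $(f,\psi)$ *primal reliable* if all weak accumulation points of $\{\tilde x^k\}$ solve $(P)$, for every problem satisfying (A1)–(A2) which has a KKT-pair, and for every sequence generated by Algorithm III with any admissible parameters. Define *dual reliable* in the same way, using $\{\tilde y^k\}$, the weak$^*$ topology and $(D)$.

**Theorem 3.** *Let $f$ be a regularizing function on the reflexive space $B_0$, and $\psi$ a penalty function on $B$.*

*i) If $\psi$ is not strictly convex, then $(f,\psi)$ is primal reliable if and only if $f$ satisfies (WUC).*

*ii) If neither $f$ nor $\psi$ is Gâteaux differentiable everywhere, then $(f,\psi)$ is not dual reliable.*

*iii) Let $B_0$ and $B$ be finite dimensional. Then $(f,\psi)$ is primal reliable if and only if $f$ or $\psi$ is strictly convex. It is dual reliable if and only if $f$ or $\psi$ is differentiable.*

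**Proof.** Sufficiency comes from Theorem 1, and necessity in (iii) follows from (i) and (ii). All the examples below have $K=\{0\}$, $u^k=0$, $\sigma=0$ and

$$G(x)=\langle\ell,x\rangle b,\qquad g(x)=g_0(x)-\langle\bar y,G(x)\rangle,$$

where $\ell\in B_0^*$, $b\in B$, $\bar y\in B^*$, and $g_0\ge0$ is convex and continuous with $g_0(0)=0$. Then

$$L(x,y)=g_0(x)+\langle y-\bar y,b\rangle\langle\ell,x\rangle, \tag{25}$$

and $(0,\bar y)$ is a KKT-pair. Translating the variable of $f$ does not affect reliability, and we do so freely.

ii) After a translation, there are $\xi^0$ and $\ell\ne0$ with $\xi^0,\ \xi^0-\ell\in\partial f(0)$. There are also $\bar w$, $\bar y$ and $\hat y\ne0$ with $\bar y\pm\hat y\in\partial\psi(\bar w)$. Choose $b$ with $\langle\hat y,b\rangle=1$, and let $g_0=0$. Take

$$\lambda_k=1,\quad \tilde x^k=0,\quad w^k=\bar w,\quad \tilde y^k=\bar y+(-1)^k\hat y,\quad p^k=(-1)^k\ell.$$

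Then $\xi^k$ alternates between $\xi^0$ and $\xi^0-\ell$, and (12) holds with $\eta_k=\varepsilon_k=0$. By (25), $L(\cdot,\bar y\pm\hat y)$ is unbounded below, so neither accumulation point solves $(D)$.

i) Suppose that $f$ fails (WUC). Choose $\bar w$ and $b\ne0$ with $\mu_\psi(\bar w+b,\bar w-b)=0$. Choose also $\bar y\in\partial\psi(\bar w)$ and $\hat y$ with $\langle\hat y,b\rangle=1$. By (4), $\Gamma_\psi(\bar w+b,\bar y)=0$.

If $f$ is not strictly convex, then after a translation $\Gamma_f(\pm a,\xi^0)=0$ for some $a\ne0$ and some $\xi^0$. Choose $\ell$ with $\langle\ell,a\rangle=1$, and take $g_0=0$, $w^0=\bar w$, $\lambda_k=1$, $\tilde x^k=(-1)^ka$, $\tilde y^k=\bar y$ and $p^k=0$. Then $w^k$ alternates between $\bar w$ and $\bar w+b$, and (12) holds with $\eta_k=\varepsilon_k=0$. The accumulation points $\pm a$ are infeasible.

Assume from now on that $f$ is strictly convex. We will lead the iterates through a sequence of points where the cycle just described is almost exact. The slow passage from each point to the next is modelled on the Hilbert space examples of Güler [8] and Hundal [9].

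*Step 1: almost flat segments.* There are sequences $m_n\rightharpoonup m$ and $a_n\rightharpoonup a\ne0$ with $\mu_f(m_n+a_n,m_n-a_n)\to0$. Take $\zeta_n\in\partial f(m_n)$. Passing to a subsequence, $\zeta_n\rightharpoonup\zeta$. By (4) and convexity, $\Gamma_f(m_n+ta_n,\zeta_n)\to0$ for $|t|\le1$.

By strict convexity, $\Gamma_f(m+ta,\zeta)>0$ for some $t\in\{0,\frac12\}$. Replace $m_n$ by $m_n+ta_n$, halve $a_n$ and $a$, and move the origin to the new weak limit of $\{m_n\}$. The sequence $\{\Gamma_f(0,\zeta_n)\}$ is bounded, and its lower limit is positive by lower semicontinuity.

Choose $\ell$ with $\langle\ell,a\rangle=1$. The functions $\Gamma_f(\cdot,\zeta_n)$ are Lipschitz on bounded sets, uniformly in $n$. So we may add to $m_n$ and $a_n$ multiples of $a$ which tend to zero. After doing so and passing to a subsequence, we have

$$m_n\rightharpoonup0,\quad a_n\rightharpoonup a,\quad\langle\ell,m_n\rangle=0,\quad\langle\ell,a_n\rangle=1,$$

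$$\Gamma_f(m_n\pm a_n,\zeta_n)\to0,\qquad\delta_n:=\Gamma_f(0,\zeta_n)\to\delta>0. \tag{26}$$

By (4), $\Gamma_f(m_n,\zeta_n)\to0$, and hence $\liminf_n\|m_n\|>0$. A weakly null sequence which is bounded away from zero has a basic subsequence (the Bessaga–Pełczyński selection principle, see [1]), and its coefficient functionals are uniformly bounded. We may therefore assume that, for some $\gamma>0$, all points of all segments $[m_n,m_{n'}]$ have norm at least $\gamma$.

*Step 2: a level set.* The convex set $\Xi=\{\xi:\Gamma_f(0,\xi)\le\delta\}$ is closed and bounded, hence weakly compact. For each $d\ne0$, fix a maximizer $\xi(d)$ of $\langle\cdot,d\rangle$ on $\Xi$. The function $\Gamma_f(0,\cdot)=f(0)+f^*$ vanishes on $\partial f(0)$, so Slater's condition holds. The Lagrange multiplier is positive because $d\ne0$. Its reciprocal $t(d)$ satisfies

$$\Gamma_f\big(t(d)d,\xi(d)\big)=0,\qquad\Gamma_f(0,\xi(d))=\delta. \tag{27}$$

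By (9), the points $t(d)d$ form a bounded set. Hence there is $\bar t$ with $t(d)\le\bar t$ whenever $\|d\|\ge\gamma$.

Take $\zeta_0\in\partial f(0)$ and $\kappa_n=\min\{1,\delta/\delta_n\}$, which tends to $1$. Then $\kappa_n\zeta_n+(1-\kappa_n)\zeta_0\in\Xi$, so $\langle\xi(m_n),m_n\rangle\ge\langle\zeta_n,m_n\rangle-o(1)$. Also $f^*(\xi(m_n))-f^*(\zeta_n)=\delta-\delta_n\to0$. Therefore $\Gamma_f(m_n,\xi(m_n))\to0$. Since $\mu_f(m_n+a_n,m_n-a_n)\to0$ by (26), identity (4) gives

$$\Gamma_f\big(m_n\pm a_n,\xi(m_n)\big)\to0. \tag{28}$$

*Step 3: the path.* For $0\le i\le2^n$, let $d_{n,i}=m_n+i2^{-n}(m_{n+1}-m_n)$. For $1\le i\le2^n$, put

$$x_{n,i}=t(d_{n,i})\,d_{n,i},\qquad q_{n,i}=\xi(d_{n,i-1})-\xi(d_{n,i}).$$

For each $n$, these finitely many objects depend only on $m_n$ and $m_{n+1}$. Successively for $n=1,2,\dots$, we discard terms of index at least $n+2$ so that

$$|\langle q_{n,i},m_{n'}\rangle|\le4^{-n}\quad\text{for all }i\text{ and all }n'\ge n+2. \tag{29}$$

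By the definition of $\xi(\cdot)$, we have $\langle q_{n,i},d_{n,i-1}\rangle\ge0\ge\langle q_{n,i},d_{n,i}\rangle$. So $q_{n,i}$ is nonpositive on the segment $[d_{n,i},m_{n+1}]$. Together with (29), this shows that $\langle q_{n,i},x\rangle\le\bar t\,4^{-n}$ when $x$ is $x_{n,i}$ or any later point in lexicographic order. The same two inequalities give

$$\sum_i|\langle q_{n,i},x_{n,i}\rangle|\le\bar t\sum_i\langle q_{n,i},d_{n,i-1}-d_{n,i}\rangle=\bar t\,2^{-n}\langle\xi(m_n)-\xi(m_{n+1}),m_n-m_{n+1}\rangle=O(2^{-n}).$$

Let $\Pi x=x-\langle\ell,x\rangle a$, and note that $\Pi$ fixes every $x_{n,i}$. Define $A_{n,i}(x)=\langle q_{n,i},\Pi x\rangle-\bar t\,4^{-n}$. Relabel the pairs $(n,i)$ in lexicographic order as $j=1,2,\dots$. The sequences $\{x_j\}$ and $\{q_j\}$ are bounded, and

$$A_j(0)=A_j(\pm a)\le0,\qquad A_j(x_{j'})\le0\ \ (j'\ge j),\qquad\sum_j|A_j(x_j)|<\infty. \tag{30}$$

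*Step 4: the objective.* Put $\rho_j=2^{-j^2}$ and

$$g_0(x)=\max\{0,\ \sup_j\rho_jA_j(x)\}.$$

This function is convex and Lipschitz, and it vanishes at $0$ and at $\pm a$. On bounded sets it is a uniform limit of maxima of finitely many continuous affine functions. Hence it is sequentially weakly continuous.

By (30), $g_0(x_j)=O(\rho_{j+1})$. The numbers $\beta_j=g_0(x_j)-\rho_jA_j(x_j)\ge0$ therefore satisfy $\sum_j\beta_j/\rho_j<\infty$. Since $g_0\ge\rho_jA_j$, we have

$$\rho_j\big(q_j-\langle q_j,a\rangle\ell\big)\in\partial_{\beta_j}g_0(x_j). \tag{31}$$

*Step 5: the iterates.* Start from $(\xi(m_1),\bar w)$. For $j=1,2,\dots$, perform an iteration with

$$\lambda=\rho_j,\quad\tilde x=x_j,\quad\tilde y=\bar y+\rho_j\langle q_j,a\rangle\hat y,\quad p=\rho_jq_j,\quad\eta=\beta_j.$$

By (25) and (31), $p\in\partial_\eta L(\cdot,\tilde y)(\tilde x)$. If $j$ corresponds to $(n,i)$, then (11) moves $\xi(d_{n,i-1})$ to $\xi(d_{n,i})$ and leaves $\bar w$ unchanged. By (27), the left hand side of (12) equals $\Gamma_\psi(\bar w,\tilde y)+\beta_j/\rho_j$. The first term is $O(\rho_j)$, because $\psi^*$ is Lipschitz on bounded sets. So these left hand sides are summable.

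When the current iterate is $(\xi(m_n),\bar w)$, we may insert two further iterations. Both have $\lambda=1$, $\tilde y=\bar y$, $p=0$ and $\eta=g_0(\tilde x)$. The first has $\tilde x=m_n+a_n$ and the second has $\tilde x=m_n-a_n$. They leave $\xi(m_n)$ unchanged, and they move $\bar w$ to $\bar w+b$ and back. For them, the left hand side of (12) is

$$\Gamma_f\big(m_n\pm a_n,\xi(m_n)\big)+g_0(m_n\pm a_n),$$

which tends to zero by (28) and Step 4.

Insert these iterations for an infinite set of indices $n$, sparse enough for these quantities to be summable. Let $\varepsilon_k$ be the left hand side of (12) at the $k$-th iteration. We obtain a sequence generated by Algorithm III, with $\lambda_k\le1$, for which $a$ is a weak accumulation point of $\{\tilde x^k\}$. Since $G(a)=b\ne0$, this point is infeasible. □

The examples needed for (ii) and (iii) use exact iterations with constant $\lambda_k$. The last construction uses positive $\varepsilon_k$ and arbitrarily small $\lambda_k$, and we do not know whether either feature can be avoided. In infinite dimension we also leave open the exact condition for dual reliability, and the one for primal reliability when $\psi$ is strictly convex but fails (WUC).
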